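# The Komlós–Major–Tusnády approximation for ANA errors, with an application to a wavelet estimator in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varepsilon_i$, $i\ge1$, be centered, weakly stationary, asymptotically negatively associated (ANA) errors with long-run variance $\sigma^2>0$. Assume that they are stochastically dominated by a variable with a finite moment of order $p>2$. We prove that their partial sums can be approximated by a Brownian motion with the optimal almost sure error $o(n^{1/p})$, provided that the $\rho^-$ coefficients and the tail sums of the negative covariances are $O(n^{-\theta})$ for some $\theta>(p-2)/2$. For $\rho^*$-mixing errors, $\rho^*(n)=O(n^{-\theta})$ with $\theta>(p-2)/4$ suffices. In the weakly stationary class neither threshold can be lowered, the first not even for negatively associated errors. As an application, we obtain a Gaussian approximation of the whole wavelet regression estimator under an equally spaced design.

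**Mathematics Subject Classification.** 60F17, 60F15, 62G08.

**Keywords and phrases.** Strong approximation, asymptotically negatively associated random variables, $\rho^*$-mixing, wavelet estimator.

## 1. Introduction

A strong approximation compares the whole path of a sequence of partial sums $S_n$ with a Brownian motion $B$. For centered i.i.d. variables with variance $\sigma^2$ and a finite moment of order $p>2$, Komlós, Major and Tusnády [13] and Major [14] proved that

$$S_n-\sigma B(n)=o(n^{1/p})\quad\text{a.s.},\tag{1.1}$$

and this rate is optimal. Much work has gone into extending (1.1) to dependent variables. For example, Shao [17] and Merlevède and Rio [15] studied mixing sequences; Dedecker, Merlevède and Rio [10] obtained rates that are optimal up to logarithms for $p\le4$; Berkes, Liu and Wu [2] reached every $p>2$ for functions of i.i.d. innovations satisfying a functional dependence condition. For associated and negatively associated variables, Yu [23] and Cai [7] obtained errors $O(n^{1/2-\epsilon})$ with some small $\epsilon>0$.

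Our motivation is the regression model

$$Y_{ni}=g(t_{ni})+\varepsilon_i,\qquad 1\le i\le n,$$

with fixed design points $t_{ni}\in A_i$, where the intervals $A_i$ partition $[0,1]$. Given a scaling function $\varphi$ and a resolution $m$, the wavelet estimator of Antoniadis, Grégoire and McKeague [1] is

$$\hat g_n(t)=\sum_{i=1}^n w_i(t)Y_{ni},\qquad w_i(t)=\int_{A_i}2^m\sum_{j\in\mathbb Z}\varphi(2^mt-j)\varphi(2^ms-j)\,ds.\tag{1.2}$$

Tang, Wang, Wu and Zhang [19] proved a Berry–Esseen bound for $\hat g_n(t)$ at a single point $t$ under ANA errors. Inference on the curve $g$ requires a Gaussian approximation at all points at once. As in Wu and Zhao [22], this follows from (1.1), and the rate determines which resolutions can be used.

We recall the dependence structures involved. They are due to Joag-Dev and Proschan [12], Bradley [4], and Zhang and Wang [25].

**Definition 1.1.** Let $\rho^*(n)$ be the supremum of the correlations between $f_1(\varepsilon_i,i\in S)$ and $f_2(\varepsilon_i,i\in T)$, over finite sets with $\operatorname{dist}(S,T)\ge n$ and square integrable $f_1,f_2$. The sequence is *$\rho^*$-mixing* if $\rho^*(n)\to0$.

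**Definition 1.2.** Let $\rho^-(n)$ be the positive part of the same supremum restricted to coordinatewise nondecreasing $f_1,f_2$. The sequence is *ANA* if $\rho^-(n)\to0$. It is *negatively associated* (NA) if $\rho^-(1)=0$.

These definitions supply no innovations to condition on, and the ANA condition controls only monotone functions, from one side. In this paper we prove (1.1) for every $p>2$ for weakly stationary ANA errors under a polynomial decay condition, and we find the critical decay exponent. To our knowledge, the rate (1.1) was not previously known for general NA sequences under any covariance decay condition.

The proof is a Lindeberg interpolation for test functions that are Lipschitz in the uniform norm of the path. Each higher derivative is expanded in the Haar basis. The finest derivative stays on the test function, and the coarser ones are integrated by parts against Gaussian noise. This takes the place of conditional quantile couplings and costs only logarithmic factors. Large jumps are transferred to an independent compound Poisson sequence, which is handled by Sakhanenko's theorem [16].

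Several ingredients have earlier sources. The dyadic geometry comes from [13], and Chatterjee [8] used Stein's method for strong embeddings. Random splitting of indices goes back to Bradley [4] and Bryc and Smoleński [6]. Our covariance inequality is a variant of that of Zhang [24], and successive couplings are joined as in Berkes and Philipp [3].

Section 2 contains the assumptions and results, and Section 3 the counterexamples. The positive results are proved in Section 4, using lemmas proved in Appendix A.

## 2. Main results

Throughout, $C$ and $c$ are positive constants that may change from line to line. We write $S_n=\sum_{i\le n}\varepsilon_i$, $x^-=\max(-x,0)$ and $\|X\|_q=(E|X|^q)^{1/q}$, and $\operatorname{sd}$ denotes standard deviation. The probability space is enlarged when necessary. Fix $p>2$. We use the following assumptions.

**(A1)** $E\varepsilon_i=0$ and $\operatorname{Cov}(\varepsilon_i,\varepsilon_j)=r(i-j)$. There is a variable $\xi\ge1$ with $E\xi^p<\infty$ such that $P(|\varepsilon_i|>x)\le P(\xi>x)$ for all $i$ and $x$.

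**(A2)** $\rho^-(n)+u(n)=O(n^{-\theta})$ for some $\theta>(p-2)/2$, where $u(n)=\sum_{|j|\ge n}r(j)^-$.

**(A2′)** $\rho^*(n)=O(n^{-\theta})$ for some $\theta>(p-2)/4$.

**(A3)** $A_i=[(i-1)/n,i/n)$. The function $\varphi$ has compact support and bounded variation, $\int\varphi=1$, and $\sum_j\varphi(x-j)=1$ for all $x$.

**Remark 2.1.** (A1) holds for every centered strictly stationary sequence in $L^p$. For NA errors, (A2) concerns only the covariances. Under (A1) and either (A2) or (A2′), the limit $\sigma^2=\lim_n\operatorname{Var}(S_n)/n$ exists, by Lemma 4.1(i).

**Theorem 2.2.** *Assume (A1), either (A2) or (A2′), and $\sigma^2>0$. Then there is a standard Brownian motion $B$ such that*

$$S_n-\sigma B(n)=o(n^{1/p})\quad a.s.$$

Both thresholds are sharp.

**Theorem 2.3.** *In each of the following cases there is a sequence satisfying (A1), with $\sigma^2>0$, for which no Brownian motion satisfies $S_n-\sigma B(n)=O(n^{1/p})$ a.s.*

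(i) *$0<\theta<(p-2)/2$ is given, and the sequence is NA with $u(n)=O(n^{-\theta})$.*

(ii) *$0<\theta<(p-2)/4$ is given, and $\rho^*(n)=O(n^{-\theta})$.*

*These sequences have uniformly bounded moments of every order, and spectral densities bounded away from $0$ and $\infty$.*

For the estimator (1.2), put $Z_i=B(i)-B(i-1)$, $G_n(t)=\sum_iw_i(t)Z_i$ and $w(t)=(\sum_iw_i(t)^2)^{1/2}$.

**Corollary 2.4.** *Assume (A3) and the hypotheses of Theorem 2.2. Then*

$$\sup_{m\ge0}\ \sup_{0\le t\le1}2^{-m}\,|\hat g_n(t)-E\hat g_n(t)-\sigma G_n(t)|=o(n^{1/p-1})\quad a.s.\tag{2.1}$$

*If also $m\to\infty$ and $2^m\log n=O(n^{1-2/p})$, then for every compact interval $T\subset(0,1)$,*

$$\sup_x\left|P\Big(\sup_{t\in T}\frac{|\hat g_n(t)-E\hat g_n(t)|}{\sigma w(t)}\le x\Big)-P\Big(\sup_{t\in T}\frac{|G_n(t)|}{w(t)}\le x\Big)\right|\to0.\tag{2.2}$$

**Remark 2.5.** Suppose that all moments are uniformly bounded and the decay exponent is $\theta>0$. By Theorems 2.2 and 2.3, the worst-case exponent of the approximation error, over weakly stationary sequences with $\sigma^2>0$, is

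$$\frac1{2+2\theta}\ \text{ for NA and for ANA errors},\qquad \frac1{2+4\theta}\ \text{ for }\rho^*\text{-mixing errors}.$$

We do not decide what happens at the thresholds themselves. The examples in Theorem 2.3 are weakly stationary, and we make no sharpness claim for the strictly stationary subclass.

## 3. Counterexamples

This section proves Theorem 2.3. As in the classical lower bounds of Erdős–Rényi type [11], we compare maximal increments.

Put $\ell_k=2^k$, $N_k=\lfloor\ell_k^{(p-2)/2}\rfloor$ and $n_k=N_k\ell_k$. Then $n_k^{1/p}\le\sqrt{\ell_k}$, and the intervals $(n_k,2n_k]$ are disjoint. For $k\ge k_0$, divide $(n_k,2n_k]$ into $N_k$ blocks of length $\ell_k$, called $k$-blocks. On each $k$-block set

$$X_i=Z_i-\bar Z+W/\sqrt{\ell_k}.$$

Here the $Z_i$ are i.i.d. standard normal, $\bar Z$ is their block average, and $W$ is a fresh independent copy of a symmetric variable $W_k$. Outside the blocks set $X_i=Z_i$. Both choices of $W_k$ below have uniformly bounded moments of every order and satisfy

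$$e_k:=EW_k^2-1=O(\ell_k^{-\theta}).$$

Fix a small $v>0$, and take $k_0$ so large that $4\sum_{k\ge k_0}|e_k|\le v$. Let $X'$ be an independent centered Gaussian sequence with covariance

$$\Gamma_{ij}=v1_{\{i=j\}}+\sum_{k\ge k_0}\frac{e_k}{\ell_k}\Big(1_{\{|i-j|<\ell_k\}}-1_{\{i,j\text{ lie in one }k\text{-block}\}}\Big).$$

The second term has absolute row sums at most $v/2$, so the spectrum of $\Gamma$ lies in $[v/2,3v/2]$. The sequence $\varepsilon=X+X'$ has the stationary covariance

$$r(j)=(1+v)1_{\{j=0\}}+\sum_{k\ge k_0}\frac{e_k}{\ell_k}1_{\{|j|<\ell_k\}}.$$

Hence (A1) holds, $u(n)=O(n^{-\theta})$, and $\sum_jr(j)e^{ij\omega}\in[1,1+2v]$ for all $\omega$. In particular $1\le\sigma\le1+v$.

Suppose that $S_n-\sigma B(n)=O(n^{1/p})$ a.s. Let $W_k^*$ be the largest modulus of the $N_k$ copies of $W_k$. A $k$-block sum of $\varepsilon$, divided by $\sqrt{\ell_k}$, is a copy of $W_k$ plus a centered Gaussian variable of variance at most $2v$. The largest modulus of $N_k$ independent standard normal variables is asymptotic to $\sqrt{2\log N_k}$ in probability. Therefore

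$$\Big|\frac{W_k^*}{\sqrt{2\log N_k}}-1\Big|\le v+\sqrt{2v}+o_P(1).\tag{3.1}$$

**Case 1.** Choose $a>0$ with $\theta<(1-a)(p-2)/2$, and put $x_k^2=2(1-a)\log N_k$. Let $W_k$ be a standard normal variable conditioned to lie in $[-x_k,x_k]$. Then $e_k<0$ and $|e_k|\le Cx_ke^{-x_k^2/2}=O(\ell_k^{-\theta})$.

Independent variables with log-concave densities are NA given their sum [12]. Apply this to $\ell_k$ standard normal variables and one uniform variable on $[-x_k\sqrt{\ell_k},x_k\sqrt{\ell_k}]$, given that the sum is $0$. (The conditional law is continuous at that value.) The first $\ell_k$ coordinates then have the law of a $k$-block of $X$. So $X$ is NA.

The Gaussian sequence $X'$ has nonpositive correlations, so it is NA too [12]. By independence, $\varepsilon$ is NA. Since $W_k^*\le x_k$, (3.1) fails for small $v$.

**Case 2.** Choose $a>0$ with $\theta<(1-3a)(p-2)/4$, and put $x_k^2=2(1+a)\log N_k$. With probability $N_k^{a-1}$, let $W_k$ be a standard normal variable conditioned to have modulus above $x_k$. Otherwise let it be standard normal.

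For large $k$, a $k$-block of $X$ has density $1+\psi\ge1/2$ with respect to the standard Gaussian measure $P_0$, and

$$\chi_k^2:=E_0\psi^2\le\frac{N_k^{2a-2}}{P(|Z_1|>x_k)}\le Cx_kN_k^{3a-1}=O(\ell_k^{-2\theta}).$$

In particular $|e_k|\le\sqrt2\chi_k$. Let $f_1,f_2$ depend on disjoint sets of coordinates of the block, with mean $0$ and variance $1$ under $P_0$. Their true variances are at least $1/2$, and

$$|\operatorname{Cov}(f_1,f_2)|=|E_0(f_1f_2\psi)-E_0(f_1\psi)E_0(f_2\psi)|\le\chi_k+\chi_k^2.$$

We use two standard facts (see [5]). The maximal correlation of a join of independent pairs of $\sigma$-fields is the supremum of the individual maximal correlations. For Gaussian vectors, it equals the largest correlation between linear forms. Applied to $X$ and $X'$, these give

$$\rho^*(n)\le C\sup_{\ell_k>n}\chi_k+Cv^{-1}\sum_{\ell_k>n}|e_k|=O(n^{-\theta}).$$

Since $P(W_k^*>x_k)\to1$, (3.1) again fails for small $v$. This proves Theorem 2.3. $\square$

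## 4. Proofs of main results

Assume the hypotheses of Theorem 2.2. Put $\nu=1$ under (A2) and $\nu=1/2$ under (A2′). Choose

$$\nu/\theta<\alpha'<\alpha<2/(p-2).$$

For each $k$ define the following quantities, whose index $k$ is usually omitted:

$$N=2^k,\qquad \ell=\lceil N^\alpha\rceil,\qquad d=\lceil N^{\alpha'}\rceil,\qquad n=N\ell,\qquad\Lambda=k+1,$$

$$K=n^{1/p-3\eta},\qquad H=n^{1/p-2\eta},\qquad L=n^{1/p-\eta}.$$

We can fix $\kappa>0$, and then $0<\eta\le\kappa/(6p)$, such that for all large $k$

$$\max\{N^\nu d^{-\theta},\ d/\ell,\ \sqrt\ell/K\}\le n^{-\kappa},\quad nK^{-p}\le n^{\kappa/2},\quad\sqrt n\le K^{p-1},\quad 8K\Lambda^2\le H.\tag{4.1}$$

Divide the positive integers into consecutive *stages* $k=k_0,k_0+1,\dots$, with $k_0$ large. Stage $k$ consists of one discarded block of length $\ell$, followed by $N$ blocks of length $\ell$ with sums $Y=Y^{(k)}=(Y_1,\dots,Y_N)$. Block indices are read modulo $N$. Put

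$$\mathcal N_a=\{a-1,a,a+1,a+2\},\qquad \tau(z)=\max(-K,\min(z,K)),\qquad x_a=\sum_{b\in\mathcal N_a}\tau(Y_b)^2,$$

and $v_j=\operatorname{Cov}(Y_1,Y_{1+j})$. For $t\in[0,1]$, let $\omega_1,\dots,\omega_N$ be i.i.d. Bernoulli$(t)$ variables independent of the errors.

The next three lemmas are proved in Appendix A.

**Lemma 4.1.** *Fix $q\ge p$.*

(i) *The limit $\sigma^2$ exists, $v_1=o(\ell)$, and $|v_0+2v_1-\sigma^2\ell|+|v_2|\le C\ell^{1-\theta}$.*

(ii) *For $i\ge0$, $1\le j\le\ell$ and $z\ge K/4$,*

$$P\Big(\max_{j'\le j}|S_{i+j'}-S_i|>z\Big)\le Cj\,E\min(1,\xi/z)^q\le Cjz^{-p}.$$

(iii) *For $b\ne b'$, $\ E\big[1_{\{|Y_b|>K\}}\min(1,|Y_{b'}|/K)\big]\le Cn^{-\kappa/2}/N$.*

(iv) *Let $c_a$ be a function of $(\tau(Y_b))_{b\in\mathcal N_a}$ and $\omega_{a-2},\dots,\omega_{a+2}$. Suppose that it is $CK$-Lipschitz in each $\tau(Y_b)$ and that $|c_a|\le Cx_a$. Then for every set $Q$ of block indices, uniformly in $t$,*

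$$\Big\|\sum_{a\in Q}(c_a-Ec_a)\Big\|_q\le CK(|Q|\ell+K^2)^{1/2}.$$

On $\mathbb R^N$, with standard basis $(e_a)$, we use the norm $\|y\|=\max_j|y_1+\dots+y_j|$. For a dyadic interval $I\subset\{1,\dots,N\}$ with $|I|\ge2$, let $h_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Add one further index $I$, with underlying interval $\{1,\dots,N\}$ and $h_I\equiv1$. Put $\psi_I=h_I/|I|$. Each point belongs to $\Lambda$ of these $N$ intervals, and

$$e_a=\sum_Ih_I(a)\psi_I,\qquad\Big\|\sum_Iz_I\psi_I\Big\|\le\Lambda\max_I|z_I|.\tag{4.2}$$

For $\gamma\ge0$ and i.i.d. standard normal $Z_I$, define

$$\lambda(j)=(H^2+\gamma j)^{1/2},\qquad\zeta_\gamma=\sum_I\lambda(|I|)Z_I\psi_I.$$

Thus $\zeta_\gamma$ has the law of $\zeta_0$ plus an independent vector of i.i.d. $N(0,\gamma)$ variables. By (4.2),

$$E\|\zeta_0\|/L\le C\Lambda^2n^{-\eta}.\tag{4.3}$$

For bounded measurable $f$, differentiation of the Gaussian density gives

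$$|\partial_aEf(y+\zeta_\gamma)|\le\|f\|_\infty\sqrt\Lambda/H\le\|f\|_\infty/K.\tag{4.4}$$

**Lemma 4.2.** *Suppose that $|f(y)-f(y')|\le\|y-y'\|/L$, and put $F(y)=Ef(y+\zeta_\gamma)$. Let*

$$O_a(y)=\max_{b,b'\in\mathcal N_a}|\partial_b\partial_{b'}F(y)-\partial_a^2F(y)|.$$

*Let $M_a(y)$ be the supremum of $|\partial_b\partial_{b'}\partial_{b''}F(y+z)|$ over $b,b',b''\in\mathcal N_a$ and over $z$ supported on $\mathcal N_a$ with entries in $[-2K,2K]$. Then for all $y$ and all real $c_1,\dots,c_N$,*

$$\Big|\sum_ac_a\partial_a^2F(y)\Big|\le\frac{C\Lambda^3}L\max_Q\frac{|\sum_{a\in Q}c_a|}{\lambda(|Q|)},\qquad\sum_aO_a(y)\le\frac{C\Lambda^3}{LH},$$

$$\sum_a|c_a|M_a(y)\le\frac{C\Lambda^4}L\max_Q\frac{\sum_{a:\mathcal N_a\cap Q\ne\emptyset}|c_a|}{\lambda(|Q|)^2}.$$

*Here $Q$ ranges over all dyadic intervals, including singletons.*

We now define the interpolation. Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le C/K$, equal to $1$ on $[-K/2,K/2]$ and to $0$ outside $(-K,K)$. Put

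$$\mu_b(dz)=(1-\chi(z))P(Y_b\in dz),\qquad s=1-t,\qquad\gamma(t)=(1-s^2)\sigma^2\ell+2v_1s^2t.$$

By Lemma 4.1(i), $\gamma(t)\ge\sigma^2\ell t/2$ for large $k$. Let $J_t$ have independent centered compound Poisson coordinates with Lévy measures $(1-s^2)\mu_b$. Let $Y^*$ be $J_1$ plus an independent vector of i.i.d. $N(0,\sigma^2\ell)$ variables. All these auxiliary variables are independent of the errors.

For each stage let $\tilde Y^{(k)}=Y^{(k)}+\zeta_0^{(k)}$, with independent noises. Write $\mathcal P=(\tilde Y^{(j)})_{j<k}$ for the noisy past. Call a measurable function $f(\mathcal P,y)$ *admissible* if it takes values in $[0,1]$ and is $1/L$-Lipschitz in $y$ for the norm $\|\cdot\|$. For such $f$ set

$$F(y)=F_t(y)=E\big[f(\mathcal P,\,y+J_t+\zeta_{\gamma(t)})\mid\varepsilon\big].$$

This function is random only through the block sums of earlier stages. Lemma 4.2 applies to each of its realizations. Moreover,

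$$0\le F\le1,\qquad|\partial_bF|\le K^{-1},\qquad|\partial_b\partial_{b'}F|\le K^{-2}.\tag{4.5}$$

Blocks are removed in adjacent pairs:

$$\delta_b=(1-\omega_{b-1})(1-\omega_b),\qquad V=\sum_b\delta_bY_be_b,\qquad V^a=\sum_{b\notin\mathcal N_a}\delta_bY_be_b.$$

Note that $V^a$ does not depend on $\omega_{a-1},\omega_a,\omega_{a+1}$. Finally, put

$$R_b(z,y)=F(y+ze_b)-F(y)-z\partial_bF(y),\qquad\mathcal J_b(y)=\int R_b(z,y)\,\mu_b(dz),$$

$$U_{a,b}=Y_b\partial_bF(V^a)+(1-\chi(Y_b))R_b(Y_b,V^a).$$

**Lemma 4.3.** *For $i\in\{0,1\}$ and $0<t<1$, uniformly over admissible $f$,*

$$\Big|\sum_aE\big[U_{a,a+i}-\mathcal J_{a+i}(V^a)\big]\Big|\le C\min\{N,\ \Lambda^2n^{-\kappa/2}/t\}.$$

The three lemmas yield the main estimate.

**Proposition 4.4.** *Let $Y^*$ be independent of $\mathcal P$. Uniformly over admissible $f$,*

$$|Ef(\mathcal P,\tilde Y^{(k)})-Ef(\mathcal P,Y^*)|\le Cn^{-\eta/2}.$$

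*Proof.* Put $\Psi(t)=EF_t(V)$. Then $\Psi(0)=Ef(\mathcal P,\tilde Y^{(k)})$ and $\Psi(1)=Ef(\mathcal P,Y^*+\zeta_0)$. By (4.3), it suffices to bound $\int_0^1|\Psi'(t)|dt$. Differentiating the Gaussian, Poisson and Bernoulli laws gives

$$\Psi'(t)=E\Big[\frac{\gamma'(t)}2\sum_a\partial_a^2F(V)+2s\sum_b\mathcal J_b(V)-\sum_a\Delta_a\Big],\tag{4.6}$$

where $\Delta_a=F(V|_{\omega_a=0})-F(V|_{\omega_a=1})$.

*Step 1: local expansion.* Let $\delta_b^a$ be the value of $\delta_b$ when $\omega_a=0$. Define

$$c_a=\frac12\sum_{b\in\{a,a+1\}}\delta_b^a\chi(Y_b)Y_b^2+\sum_{\{b,b'\}}\delta_b^a\delta_{b'}^a\tau(Y_b)\tau(Y_{b'}),$$

where the last sum is over the five two-element subsets of $\mathcal N_a$ that meet $\{a,a+1\}$. Also define

$$z_a=\sum_{b,b'\in\mathcal N_a,\ b\ne b'}1_{\{|Y_b|>K\}}\min(1,|Y_{b'}|/K).$$

We claim that

$$\Big|\Delta_a-\sum_{b\in\{a,a+1\}}\delta_b^aU_{a,b}-c_a\partial_a^2F(V)\Big|\le C\big(Kx_aM_a(V)+K^2O_a(V)+z_a\big).\tag{4.7}$$

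With sums over $b\in\{a,a+1\}$, the quantity $\Delta_a-\sum_b\delta_b^aU_{a,b}$ equals

$$\Big[\Delta_a-\sum_b\delta_b^a\big(F(V^a+Y_be_b)-F(V^a)\big)\Big]+\sum_b\delta_b^a\chi(Y_b)R_b(Y_b,V^a).\tag{4.8}$$

First suppose that $|Y_b|\le K$ for all $b\in\mathcal N_a$. Expand (4.8) to second order at $V^a$. The linear terms cancel. The bracket produces the five mixed terms of $c_a$, and the last sum produces the two diagonal terms. The Taylor remainder, and the cost of moving the second derivatives from $V^a$ to $V$, are at most $CKx_aM_a(V)$. Replacing each second derivative by $\partial_a^2F(V)$ costs at most $CK^2O_a(V)$.

Now suppose that $|Y_{b_0}|>K$ for some $b_0\in\mathcal N_a$. The bracket in (4.8) vanishes if the other three $Y_b$ are set to zero. By (4.5) it is therefore at most $Cz_a$ in modulus. Since $\chi(Y_{b_0})=0$, every remaining term in (4.8) and in $c_a\partial_a^2F(V)$ is bounded by $C\min(1,|Y_b|/K)$ for some $b\ne b_0$. This proves (4.7).

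*Step 2: cancellation of the jumps.* For $b\in\{a,a+1\}$, the variable $\delta_b^a$ has mean $s$ and is independent of $U_{a,b}$. Lemma 4.3 allows us to replace $U_{a,b}$ by $\mathcal J_b(V^a)$. Next, (4.5) and Lemma 4.1(ii) give

$$|\mathcal J_b(V^a)-\mathcal J_b(V)|\le C\ell K^{-p}\sum_{b'\in\mathcal N_a}|Y_{b'}|/K.$$

The expectations of these bounds sum to at most $CnK^{-p}\sqrt\ell/K\le Cn^{-\kappa/2}$. Each $b$ occurs for two values of $a$, so the resulting terms cancel $2s\sum_b\mathcal J_b(V)$ in (4.6). Using Lemma 4.1(iii) for $z_a$, we obtain

$$\begin{aligned}|\Psi'(t)|\le{}&E\Big|\sum_a\Big(\frac{\gamma'}2-c_a\Big)\partial_a^2F(V)\Big|+CE\sum_a\big(Kx_aM_a(V)+K^2O_a(V)\big)\\&+C\min\{N,\Lambda^2n^{-\kappa/2}/t\}+Cn^{-\kappa/2}.\end{aligned}\tag{4.9}$$

*Step 3: the second and third order terms.* Lemma 4.1(ii) gives $E[Y_b^2;|Y_b|>K/2]\le C\ell K^{2-p}$. Hence

$$Ec_a=sv_0+3s^2v_1+2s^3v_2+O(\ell K^{2-p}),$$

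except at the three indices where $\mathcal N_a$ wraps around. At those indices $Ec_a=O(\ell)$. On the other hand,

$$\gamma'/2=s(\sigma^2\ell-2v_1)+3s^2v_1.$$

By (4.1), $\sqrt n(\ell^{-\theta}+K^{2-p})\le2K$. So Lemma 4.1(i) and (iv) imply

$$\Big\|\sum_{a\in Q}(\gamma'/2-c_a)\Big\|_q\le CK(|Q|\ell+K^2)^{1/2},\qquad\Big\|\sum_{a:\mathcal N_a\cap Q\ne\emptyset}x_a\Big\|_q\le C(|Q|\ell+K^2).$$

We also have $\lambda(|Q|)^2\ge c(t+1/n)(|Q|\ell+K^2)$, and there are fewer than $2N$ dyadic intervals. By Lemma 4.2, the first line on the right of (4.9) is at most

$$\frac{C\Lambda^4N^{1/q}K}{L\,(t+1/n)}.$$

Take $q\ge1/\eta$, so that $N^{1/q}K/L\le n^{-\eta}$. Integrate (4.9), using the bound $N$ in the minimum when $t\le n^{-2}$. The result is at most $C(\Lambda^5n^{-\eta}+\Lambda^3n^{-\kappa/2}+n^{-1})\le Cn^{-\eta/2}$. $\square$

*Proof of Theorem 2.2.* We first couple the block sums with independent variables, and then couple those with Gaussian variables.

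Apply Kantorovich duality conditionally on $\mathcal P$, for the metric $\min(1,\|y-y'\|/L)$. Nearly optimal dual functions can be chosen from a countable family with values in $[0,1]$, so they define an admissible $f$. Optimal couplings can also be chosen measurably [20, Chapter 5].

By Proposition 4.4 and (4.3), we can thus construct a vector $Y^{*(k)}$ from $(\tilde Y^{(j)})_{j\le k}$ and a fresh uniform variable, so that it has the law of $Y^*$, is independent of $\mathcal P$, and satisfies

$$E\min\big(1,\|Y^{(k)}-Y^{*(k)}\|/L_k\big)\le Cn_k^{-\eta/2}.$$

The earlier vectors $Y^{*(j)}$ are functions of $\mathcal P$ and of the earlier uniform variables. Hence all the $Y^{*(k)}$ are independent. Since $n_k$ grows geometrically, the Borel–Cantelli lemma gives

$$\|Y^{(k)}-Y^{*(k)}\|\le L_k=o(n_k^{1/p})\quad\text{eventually, a.s.}\tag{4.10}$$

Fix $q>\max(p,2/\kappa)$, and put $\beta_k=n_kE\min(1,\xi/n_k^{1/p})^q$. Summing geometric series gives $\sum_k\beta_k\le CE\xi^p<\infty$. Lemma 4.1(ii), used with exponent $q+1$ and integrated, yields

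$$\sum_b\mu_b(|z|>n^{1/p})\le C\beta_k,\qquad\sum_b\int_{|z|\le n^{1/p}}|z|^q\,d\mu_b\le Cn^{q/p}\beta_k,$$

$$\sum_b\int_{|z|>n^{1/p}}|z|\,d\mu_b\le Cn^{1/p}\big(\beta_k+E[\xi^p;\xi>n^{1/p}]\big)=o(n^{1/p}).$$

Realize each $Y^{*(k)}$ together with its Gaussian and Poisson components, independently across stages. Delete the jumps of modulus above $n^{1/p}$, together with their compensators. Almost surely only finitely many stages contain such a jump, so the change in norm is $o(n^{1/p})$ a.s.

The remaining coordinates are independent and centered. By Rosenthal's inequality for compound Poisson variables, their $q$th absolute moments sum to at most

$$C(N\ell^{q/2}+n^{q/p}\beta_k)\le Cn^{q/p}(n^{-1}+\beta_k).$$

Apply Lemma A.2 separately in each stage. By the Borel–Cantelli lemma, we obtain independent Gaussian coordinates at a further cost of $o(n^{1/p})$ a.s.

Their variances are $\sigma^2\ell(1+O(K^{2-p}))$. By Doob's inequality, rescaling them to variance $\sigma^2\ell$ changes the vector by at most $C\sqrt nK^{2-p}\le CK$ in expected norm. Since $\sum_kK_k/n_k^{1/p}<\infty$, this change is also $o(n^{1/p})$ a.s.

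Now choose $B$ so that the rescaled variables are the increments of $\sigma B$ over the retained blocks. By Lemma 4.1(ii), for each $\epsilon>0$, the probability that $S$ oscillates by more than $\epsilon n_k^{1/p}$ on some block of stage $k$ is at most $C_\epsilon\beta_k$ for large $k$. This includes the discarded block. The corresponding oscillations of $B$ are $O(\sqrt{\ell_k\log n_k})=o(n_k^{1/p})$ a.s.

Together with (4.10), this shows that the maximal error accumulated within stage $k$ is $o(n_k^{1/p})$ a.s. The indices in stage $k$ are of order $n_k$, and $n_k$ grows geometrically. Summing over stages proves the theorem. $\square$

*Proof of Corollary 2.4.* As a function of $s$, the integrand in (1.2) has supremum and total variation at most $C2^m$, uniformly in $t$. Hence

$$|w_n(t)|+\sum_{i<n}|w_{i+1}(t)-w_i(t)|\le C2^m/n.$$

Summation by parts and Theorem 2.2 give (2.1).

For $t\in T$ and large $n$, we have $\sum_iw_i(t)=1$, with at most $Cn/2^m$ nonzero terms. Thus $w(t)^2\ge c2^m/n$. By (2.1), the two suprema in (2.2) differ by $o((\log n)^{-1/2})$ a.s.

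Let $G^*=\sup_{t\in T}|G_n(t)|/w(t)$. The vectors $(w_i(t))_i$ lie in a union of $O(2^m)$ subspaces of bounded dimension, so $EG^*\le C\sqrt{\log n}$. The anti-concentration inequality for centered Gaussian processes of unit variance [9] states that

$$\sup_xP(|G^*-x|\le\epsilon)\le4\epsilon(EG^*+1).$$

This proves (2.2). $\square$

## Appendix A

**Lemma A.1** (Wang and Lu [21]). *Let $q\ge2$. Let $X_i\in L^q$ be centered, with $\rho^-(j_0)\le r_0<(6q)^{-q/2}$ for some $j_0$. Then*

$$E\max_{j\le M}\Big|\sum_{i\le j}X_i\Big|^q\le C(q,j_0,r_0)\Big\{\sum_{i\le M}E|X_i|^q+\Big(\sum_{i\le M}EX_i^2\Big)^{q/2}\Big\}.$$

Since $\rho^-\le\rho^*$, the lemma applies under either (A2) or (A2′). Its constant is uniform over centered nondecreasing functions of disjoint successive groups of the errors. Separating positive and negative coefficients also gives $\operatorname{Var}(\sum_ia_i\varepsilon_i)\le C\sum_ia_i^2$ for all real $a_i$.

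**Lemma A.2** (Sakhanenko [16]; see also [18]). *Let $q>2$, and let $X_1,\dots,X_M\in L^q$ be independent and centered. They can be coupled with independent centered normal variables $X_i'$ of the same variances so that*

$$E\max_{j\le M}\Big|\sum_{i\le j}(X_i-X_i')\Big|^q\le C_q\sum_{i\le M}E|X_i|^q.$$

Say that $\bar f$ *dominates* $f$ if both $\bar f+f$ and $\bar f-f$ are coordinatewise nondecreasing.

**Lemma A.3.** *Let $f_1,\bar f_1$ and $f_2,\bar f_2$ be square integrable functions of two sets of errors at distance at least $j$. If $\bar f_i$ dominates $f_i$ for $i=1,2$, then*

$$|\operatorname{Cov}(f_1,f_2)|\le-\operatorname{Cov}(\bar f_1,\bar f_2)+\rho^-(j)(\operatorname{sd}f_1+\operatorname{sd}\bar f_1)(\operatorname{sd}f_2+\operatorname{sd}\bar f_2).$$

*Proof.* Apply Definition 1.2 to the pairs $(\bar f_1+f_1,\bar f_2+f_2)$ and $(\bar f_1-f_1,\bar f_2-f_2)$, and average the two inequalities. Then repeat with $-f_1$ in place of $f_1$. $\square$

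*Proof of Lemma 4.1.* (i) Take two subsets of $\{1,\dots,M\ell\}$ at distance at least $\ell$. The covariance of their sums is $O(M\ell^{1-\theta})$. Under (A2), the upper bound comes from $\rho^-$ and the lower bound from $u$. Under (A2′), both come from $\rho^*$. In particular $|v_2|\le C\ell^{1-\theta}$.

Consider $M$ consecutive blocks, without cyclic indexing, and attach independent fair bits to the indices $0,\dots,M+1$. Let the first set consist of the blocks whose own bit and both neighbouring bits are $0$. Let the second consist of the blocks whose bit is $1$. An ordered pair of blocks $(a,b)$ is selected with probability $1/16$ if $|a-b|\ge2$, and never otherwise. Averaging the covariance bound gives

$$\operatorname{Var}S_{M\ell}=Mv_0+2(M-1)v_1+O(M\ell^{1-\theta}).$$

So all limit points of $\operatorname{Var}(S_j)/j$ lie within $C\ell^{-\theta}$ of $(v_0+2v_1)/\ell$. Letting $\ell\to\infty$ shows that $\sigma^2$ exists, and the stated estimate follows. Finally, $2v_1=\operatorname{Var}S_{2\ell}-2\operatorname{Var}S_\ell=o(\ell)$.

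(ii) Truncate each error monotonically at $\pm z$. Some term is changed with probability at most $jP(\xi>z)$. The means of the truncated partial sums are at most $jE\xi^2/z\le z/2$ in modulus. Lemma A.1, with exponent $q'\ge q$, bounds the required probability by

$$Cj\,E\min(1,\xi/z)^{q'}+C(\sqrt\ell/z)^{q'}.$$

By (4.1), the last term is at most $Cz^{-q}$ if $q'$ is large enough. Since $\xi\ge1$, this proves (ii).

(iii) Let $Y^\circ$ be $Y_b$ with its first and last $d$ terms omitted. By (ii), $P(|Y_b-Y^\circ|>K/2)\le CdK^{-p}$. Let $f_1:\mathbb R\to[0,1]$ be $4/K$-Lipschitz, equal to $0$ for $|z|\le K/4$ and to $1$ for $|z|\ge K/2$. Put $f_2(z)=\min(1,|z|/K)$. The expectation in (iii) is at most

$$CdK^{-p}+C\ell K^{-p}\sqrt\ell/K+|\operatorname{Cov}(f_1(Y^\circ),f_2(Y_{b'}))|.$$

Under (A2), apply Lemma A.3 with dominating functions $4Y^\circ/K$ and $Y_{b'}/K$. It bounds the covariance by $Cd^{-\theta}\ell/K^2$. Under (A2′), the covariance is at most $Cd^{-\theta}(\ell K^{-p})^{1/2}$. Multiply by $N$ and use (4.1).

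(iv) The three terms that wrap around are $O(K^2)$. Split the others into residue classes modulo $4$, and condition on $\omega$. Put $\bar c_a=CK\sum_{b\in\mathcal N_a}\tau(Y_b)$. Then $c_a=(c_a+\bar c_a)-\bar c_a$ is a difference of two nondecreasing functions. Each is bounded by $CK^2$ and has variance at most $CK^2\ell$. Lemma A.1 gives the required bound for $\sum_{a\in Q}(c_a-E[c_a\mid\omega])$.

The variables $E[c_a\mid\omega]$ are $O(\ell)$ and split into boundedly many independent families. Their centered sum therefore has $L^q$ norm at most $C\ell\sqrt{|Q|}\le CK\sqrt{|Q|\ell}$. $\square$

*Proof of Lemma 4.2.* Let $D_I$ denote differentiation in the direction $\psi_I$, and write $\lambda_I=\lambda(|I|)$. By (4.2), $\partial_a=\sum_Ih_I(a)D_I$, and $\sum_I|D_If|\le\Lambda/L$ almost everywhere. Put

$$Z_*=\max_I|Z_I|,\qquad\Xi=(2+Z_*)^2e^{Z_*/\Lambda},\qquad\pi_I=E\big[|D_If(y+\zeta_\gamma)|\,\Xi\big].$$

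We have $EZ_*^4\le C\Lambda^2$ and $Ee^{2Z_*/\Lambda}\le(2Ne^2)^{1/\Lambda}\le C$. Hence

$$\sum_I\pi_I\le C\Lambda^2/L.\tag{A.1}$$

A shift $z=\sum_Jz_J\psi_J$ allowed in the definition of $M_a$ satisfies $\sum_J|z_J|/\lambda_J\le8K\Lambda/H\le1/\Lambda$. The Gaussian shift formula reads

$$D_IF(y+z)=E\Big[D_If(y+\zeta_\gamma)\exp\sum_J\Big(\frac{z_JZ_J}{\lambda_J}-\frac{z_J^2}{2\lambda_J^2}\Big)\Big].$$

Differentiating the exponential once or twice gives, for all $I,J,J'$,

$$|D_ID_JF(y)|\le\frac{\pi_I}{\lambda_J},\qquad|D_ID_JD_{J'}F(y+z)|\le\frac{\pi_I}{\lambda_J\lambda_{J'}}.\tag{A.2}$$

For the first assertion, write

$$\sum_ac_a\partial_a^2F=\sum_{I,J}D_ID_JF\sum_ac_ah_I(a)h_J(a).$$

Only nested pairs contribute, and by symmetry we may take $I\subset J$ at the cost of a factor $2$. Then $h_Ih_J$ is constant on each half of $I$ and vanishes elsewhere. So the inner sum is at most $2\lambda_I\max_Q|\sum_{a\in Q}c_a|/\lambda(|Q|)$ in modulus. There are at most $\Lambda$ choices of $J$ for each $I$, and $\lambda_J\ge\lambda_I$. Now use (A.1) and (A.2).

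For the second assertion, write

$$\partial_b\partial_{b'}-\partial_a^2=(\partial_b-\partial_a)\partial_{b'}+(\partial_{b'}-\partial_a)\partial_a.$$

Each $h_I$ is nonconstant on $\mathcal N_a$ for at most nine values of $a$. Also $|D_I\partial_bF|\le\Lambda\pi_I/H$ for all $b$. Therefore $\sum_aO_a\le C\Lambda H^{-1}\sum_I\pi_I$, as required.

For the third assertion, expand all three derivatives in the Haar basis. In each term apply (A.2), with $I$ a shortest one of the three intervals. This gives

$$M_a(y)\le3\Lambda^2\sum_{I:\,I\cap\mathcal N_a\ne\emptyset}\pi_I/\lambda_I^2.$$

Multiply by $|c_a|$, sum over $a$, and use (A.1). $\square$

*Proof of Lemma 4.3.* The bound $CN$ follows from (4.5) and $E|Y_b|\le CK$. We prove the other bound.

Let $\mathcal S=\{a+i:\omega_{a-1}=\omega_{a+1}=1\}$. The event $\{a+i\in\mathcal S\}$ has probability $t^2$ and is independent of $(\varepsilon,V^a)$. On this event $V^a=V$. The sum in the lemma therefore equals $t^{-2}E(T_1+T_2)$, where

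$$T_1=\sum_{b\in\mathcal S}E[Y_b\partial_bF(V)\mid\omega],\qquad T_2=\sum_{b\in\mathcal S}E\big[(1-\chi(Y_b))R_b(Y_b,V)-\mathcal J_b(V)\mid\omega\big].$$

Fix $\omega$. Let $\mathcal T$ consist of the error indices in earlier stages and those in blocks with $\delta_b=1$. This set is at distance at least $\ell$ from the blocks of $\mathcal S$. Put

$$Y_{\mathcal S}=\sum_{b\in\mathcal S}Y_b,\qquad G=\sum_{j\in\mathcal T}\varepsilon_j/K(j),$$

where $K(j)$ is the value of $K$ in the stage containing $j$. The quantities $\sqrt{n_k}/K_k$ and $n_k/K_k$ grow geometrically. Hence $\operatorname{sd}G\le C\sqrt n/K$. For the same reason, and because each block belongs to $\mathcal S$ with probability $t^2$, the variable $\mathcal U=\operatorname{Cov}(Y_{\mathcal S},G\mid\omega)^-$ satisfies the first of the following bounds:

$$E\,\mathcal U\le Ct^2nu(\ell)/K,\qquad E|\mathcal S|=t^2N,\qquad E\sqrt{|\mathcal S|}\le t\sqrt N.\tag{A.3}$$

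Applying (4.4) in every stage gives the following fact.

$(*)$ If $\tilde f$ is measurable and $|\tilde f|\le M$, then $E[\tilde f(\mathcal P,V+J_t+\zeta_{\gamma(t)})\mid\varepsilon,\omega]$ is a function of $(\varepsilon_j)_{j\in\mathcal T}$ that is bounded by $M$ and dominated by $MG$.

*The term $T_1$.* Take independent random signs $\varsigma_I$, and put

$$f_1=\sum_{b\in\mathcal S}Y_b\sum_I\varsigma_Ih_I(b),\qquad f_2=\sum_I\varsigma_ID_IF(V).$$

The average of $f_1f_2$ over the signs is $\sum_{b\in\mathcal S}Y_b\partial_bF(V)$. Now fix the signs. The function $f_1$ is centered and dominated by $\Lambda Y_{\mathcal S}$, and both have standard deviation at most $C\Lambda\sqrt{|\mathcal S|\ell}$. By (4.2), fact $(*)$ applies to $f_2$ with $M=\Lambda/K$.

Under (A2), Lemma A.3 gives

$$|T_1|\le\frac{C\Lambda^2}K\Big(\mathcal U+\ell^{-\theta}\sqrt{|\mathcal S|\ell}\,\frac{\sqrt n}K\Big).\tag{A.4}$$

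Under (A2′), we have directly $|T_1|\le C\Lambda^2\ell^{-\theta}\sqrt{|\mathcal S|\ell}/K$. In both cases, (A.3) and $\ell\le K^2$ give

$$t^{-2}E|T_1|\le C\Lambda^2N^\nu\ell^{-\theta}/t\le C\Lambda^2n^{-\kappa}/t.$$

*The term $T_2$.* Put $g_{b,z}=\partial_z[(1-\chi(z))R_b(z,V)]$. It vanishes for $|z|\le K/2$, and $(*)$ applies to it with $M=C_1/K$ for a fixed constant $C_1$. By Fubini's theorem, with covariances conditional on $\omega$,

$$T_2=\sum_{b\in\mathcal S}\int_{|z|>K/2}\operatorname{Cov}(1_{\{Y_b>z\}},g_{b,z})\,dz.$$

Since $p>2$, Lemma 4.1(ii) gives

$$\int_{|z|>K/2}\operatorname{sd}(1_{\{Y_b>z\}})\,dz\le CK(\ell K^{-p})^{1/2}.$$

Under (A2′), it follows that $|T_2|\le C\ell^{-\theta}|\mathcal S|(\ell K^{-p})^{1/2}$. Therefore

$$t^{-2}E|T_2|\le C\sqrt N\ell^{-\theta}(nK^{-p})^{1/2}\le Cn^{-\kappa/2}.$$

Under (A2), apply Lemma A.3 for each $b$ and $z$, with the indicator dominating itself. Then sum and integrate. Writing $\tau_0$ for truncation at $\pm K/2$, we get

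$$|T_2|\le-\frac{C_1}K\operatorname{Cov}\Big(Y_{\mathcal S}-\sum_{b\in\mathcal S}\tau_0(Y_b),\,G\Big)+C\ell^{-\theta}|\mathcal S|(\ell K^{-p})^{1/2}\frac{\sqrt n}K.$$

The function $\sum_{b\in\mathcal S}\tau_0(Y_b)$ is nondecreasing and has variance at most $C|\mathcal S|\ell$. By Definition 1.2, the first term is thus at most the right side of (A.4). After taking expectations and dividing by $t^2$, the second term is at most $CN\ell^{-\theta}(nK^{-p})^{1/2}\le Cn^{-\kappa/2}$. This completes the proof. $\square$
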